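# Confidence Sets with Exact Coverage in 2-Wasserstein Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ebert, Spokoiny and Suvorikova showed that the multiplier bootstrap gives confidence sets for a 2-Wasserstein barycenter with coverage error $C/\sqrt n$, for location-scatter families with commuting covariance matrices. We show that a vanishing, randomized correction of the bootstrap critical value removes this error. The coverage is exactly $1-\alpha$ for every $n\ge 8$, in every dimension, and for every law of random measures whose second moments lie below a known bound. Under sub-Gaussian tails the error is $O(\exp(-cn^{2/3}))$. In the commuting case the corrected set agrees with the bootstrap ball outside a shell of vanishing relative width. We also obtain asymptotic balls for non-commuting Gaussian measures, and sets of diameter $O_P(n^{-1/2})$ in non-parametric classes.

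## 1. Introduction

Images, shapes and histograms are often modelled as probability measures. A sample of such objects is summarized by a typical one, and the statistician has to say how precisely that object is known. In a metric space the usual summary is the Fréchet mean, whose asymptotic theory on manifolds is developed in [4]. For the space $\mathcal P_2(\mathbb R^d)$ with the distance $W_2$, it is the barycenter of Agueh and Carlier [1]. Given an iid sample $\nu_1,\dots,\nu_n\sim\mathbb P$, the population and empirical barycenters are

$$
\mu^*\in\operatorname*{argmin}_{\mu}\ \mathbb E\,W_2^2(\mu,\nu),
\qquad
\mu_n\in\operatorname*{argmin}_{\mu}\ \frac1n\sum_{i=1}^nW_2^2(\mu,\nu_i).
$$

The *coverage error* of a confidence set $\mathcal C$ is $|\mathbb P(\mu^*\in\mathcal C)-(1-\alpha)|$.

Ebert, Spokoiny and Suvorikova [7] calibrate $\sqrt n\,W_2(\mu_n,\mu^*)$ by the multiplier bootstrap of [18]. Their main result, Theorem 3.1, bounds the coverage error by $C/\sqrt n$. It concerns bounded observations from a location-scatter family with commuting covariances, and $C$ depends on the dimension and the law. Kroshnin, Spokoiny and Suvorikova remove commutativity for Gaussian measures. They prove a central limit theorem in [10]. In [11] they obtain a bootstrap bound of order $n^{-1/2}$ up to a logarithm, which contains a term $d^3/\sqrt n$. Beyond parametric families, [12] gives root-$n$ estimation rates under conditions on the transport maps, and [14] studies asymptotic confidence sets for Fréchet mean sets.

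Sharper results exist for linear means. Gaussian approximation on centred balls can reach order $1/n$ under spectral conditions [15]. Sign flips give finite-sample guarantees for symmetric data [2, 24]. For a bounded real mean, there are conservative intervals that are asymptotically efficient [16].

The present work removes the error term. We use a score statistic $T_n(\mu)$, which equals $\sqrt n\,W_2(\mu_n,\mu)$ in the setting of [7]. We replace its bootstrap quantile $\mathfrak z^\flat$ by a corrected value $\mathfrak z^\sharp$ such that

$$
\mathbb P\bigl(T_n(\mu^*)\le\mathfrak z^\sharp(\mu^*)\bigr)=1-\alpha,
\qquad
\mathfrak z^\sharp(\mu^*)=\mathfrak z^\flat(\mu^*)+O_P(n^{-1/6}\log n).
$$

The equality requires only a bound on the second moments of the observed measures. It needs no parametric form, symmetry, spectral condition, regularity of transport maps or uniqueness of the barycenter. Exact coverage alone could be achieved by tossing a coin, so the second relation is essential. We prove it as an inequality that holds for all candidates $\mu$ simultaneously, with a constant independent of $d$.

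The construction combines known ideas. It reads Lindeberg's replacement method as a hedging strategy, as in Shafer and Vovk [17], and it is related to testing by betting [22]. Tracking the conditional rejection probability of a test appears in [9]. Recomputing a bet from the current capital and the remaining time appears in [21]. Hoeffding [8] describes the statistics whose expectation is fixed by a moment constraint. Randomizing an interval to attain its level goes back to Stevens [19]. Our contribution is a recursion for the bootstrap critical value that is exact for Hilbert-valued scores with unknown covariance, together with the proof that it moves the critical value very little.

The correction has a price. It uses one auxiliary uniform variable; Proposition 2 shows that some departure from the usual type of confidence set is unavoidable. The critical value also depends on the candidate, so the set is only approximately a ball. We do not claim that the exponent $1/6$ is optimal.

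Section 2 introduces the scores. Section 3 gives the procedure and the main theorem, and specializes it to commuting matrices. Section 4 bounds the size of the set in larger models, and Section 5 summarizes the algorithm. The proofs are in the appendices.

## 2. Monge–Kantorovich distance and scores

For $\mu,\nu\in\mathcal P_2(\mathbb R^d)$, the quantity $W_2^2(\mu,\nu)$ is the minimum of $\int|x-y|^2\,d\gamma$ over couplings $\gamma$ of $\mu$ and $\nu$. We assume throughout that $\mathbb E\,W_2^2(\delta_0,\nu)<\infty$.

For each $\mu$, fix a measurable choice $\nu\mapsto\gamma_{\mu,\nu}$ of optimal couplings [20, Corollary 5.22]. The *score* $\xi_\mu(\nu)$ is the element of $H_\mu=L^2(\mu;\mathbb R^d)$ defined by

$$
\langle\xi_\mu(\nu),v\rangle=\int (y-x)\cdot v(x)\,d\gamma_{\mu,\nu}(x,y),\qquad v\in H_\mu .
$$

It satisfies $\|\xi_\mu(\nu)\|\le W_2(\mu,\nu)$. If $\mu$ has a density, then $\xi_\mu(\nu)=\nabla\varphi-\mathrm{id}$, where $\varphi$ is the convex Brenier potential from $\mu$ to $\nu$. The following first-order condition is standard; compare [1, 23].

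**Proposition 1.** *Every barycenter $\mu^*$ of $\mathbb P$ satisfies $\mathbb E\,\xi_{\mu^*}(\nu)=0$.*

Write $\xi_i=\xi_\mu(\nu_i)$ and $\bar\xi=n^{-1}\sum_i\xi_i$. The statistic and its bootstrap counterpart are

$$
T_n(\mu)=\sqrt n\,\|\bar\xi\|,
\qquad
T_n^\flat(\mu)=\Bigl\|\frac1{\sqrt n}\sum_{i=1}^n(w_i-1)(\xi_i-\bar\xi)\Bigr\|,
$$

where the weights $w_i$ are iid $\mathcal N(1,1)$. Expectation over the weights is denoted by $\mathbb E^\flat$. Let $\mathfrak z^\flat(\mu)$ be the $(1-\alpha)$-quantile of $T_n^\flat(\mu)$ given the data.

## 3. Bootstrap procedure for confidence sets

Fix $\alpha\in(0,1)$ and $n\ge8$. Choose a reference measure $\mu^\circ$, for instance $\delta_0$, and a number $R>0$. Neither may depend on the data. For a candidate $\mu$ put

$$
\ell=\ell(\mu)=R+W_2(\mu,\mu^\circ),\qquad
h=\ell n^{-1/6},\qquad
b=\tfrac12h\sqrt n=\tfrac12\ell n^{1/3},\qquad
m=\lceil n^{2/3}\rceil .
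$$

Note that $b\ge\ell$ and $m<n$. Define

$$
G(y)=\frac1{1+e^{-y}},\qquad
N(s)=\sqrt{\|s\|^2+h^2},\qquad
x_k=\frac{\xi_k}{\sqrt n},\qquad
s_k=\sum_{i\le k}x_i .
$$

The first $m$ scores provide the bootstrap vector $Z=m^{-1/2}\sum_{i\le m}(w_i-1)\xi_i$. For $m\le k\le n$ set

$$
u_k(s,z)=\mathbb E^\flat\,G\Bigl(\frac{z-N\bigl(s+\sqrt{1-k/n}\,Z\bigr)}h\Bigr). \tag{3.1}
$$

Thus $u_k(s_k,z)$ is a smoothed bootstrap forecast, made after $k$ observations, of the probability that $T_n\le z$. As a function of $z$, it is an increasing bijection from $\mathbb R$ onto $(0,1)$.

We update the critical value so that this forecast changes by a linear function of each new score. Start from $M_m=1-\alpha$ and define recursively

$$
u_k(s_k,z_k)=M_k,\qquad m\le k\le n, \tag{3.2}
$$

$$
g_k=\nabla_su_{k-1}(s_{k-1},z_{k-1}),\qquad
M_k=M_{k-1}+\operatorname{clip}\bigl(\langle g_k,x_k\rangle,\tfrac h2\|g_k\|\bigr),\qquad m<k\le n. \tag{3.3}
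$$

Here $\operatorname{clip}(y,a)$ is the projection of $y$ onto $[-a,a]$. It has no effect when $\|\xi_k\|\le b$. We show below that $M_k\in(0,1)$, so (3.2) determines $z_k$. The output of the recursion is

$$
\tilde z=z_n-\bigl(N(s_n)-\|s_n\|\bigr).
$$

Let $\tilde z^\pi$ be this output when the observations are read in the order $\pi$, and let $\mathbb E_\pi$ be the average over all orders. Draw one uniform variable $V$ on $(0,1)$, independent of the data and common to all candidates. Define $\mathfrak z^\sharp(\mu)$ and the confidence set by

$$
\mathbb E_\pi\,G\Bigl(\frac{\tilde z^\pi-\mathfrak z^\sharp(\mu)}h\Bigr)=V,
\qquad
\mathcal C=\{\mu:\ T_n(\mu)\le\mathfrak z^\sharp(\mu)\}. \tag{3.4}
$$

The second part of the theorem uses the empirical moment condition $(S_K)$ of Appendix A.1.

**Theorem 3.1 (Exact bootstrap confidence sets).** *Let $\mu^*$ be any barycenter of $\mathbb P$.*

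*(i) With $b=\frac12\ell(\mu^*)n^{1/3}$,*

$$
\bigl|\mathbb P(\mu^*\in\mathcal C)-(1-\alpha)\bigr|
\le\frac n{8b}\,\sup_{\|e\|\le1}\mathbb E\bigl(|\langle e,\xi_{\mu^*}(\nu)\rangle|-b\bigr)_+ . \tag{3.5}
$$

*(ii) For every sample satisfying $(S_K)$, and simultaneously for all $\mu\in\mathcal P_2(\mathbb R^d)$,*

$$
|\mathfrak z^\sharp(\mu)-\mathfrak z^\flat(\mu)|\le\varepsilon_n\bigl(\ell(\mu)+T_n(\mu)\bigr),
\qquad
\varepsilon_n=\frac{C\,n^{-1/6}\log n}{\min(V,1-V)}, \tag{3.6}
$$

*where $C$ depends only on $\alpha$ and $K$.*

*In particular, if $W_2(\nu,\mu^\circ)\le R$ almost surely, then*

$$
\mathbb P(\mu^*\in\mathcal C)=1-\alpha ,
$$

*and (3.6) holds almost surely with $C$ depending only on $\alpha$.*

The proof is in Appendix A. With $\mu^\circ=\delta_0$, the last assumption says that $\int|x|^2d\nu\le R^2$. It covers arbitrary random images on a known bounded domain.

**Remark 1 (Unknown bounds and unbounded laws).** Let $R$ be arbitrary. If $W_2(\mu^*,\nu)\le D$ almost surely, the error is zero as soon as $n\ge(2D/R)^3$. Suppose instead that $\mathbb P(|\langle e,\xi_{\mu^*}(\nu)\rangle|>t)\le2e^{-t^2/(2v^2)}$ for all unit vectors $e$ and all $t>0$. Then (3.5) is at most

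$$
n^{1/3}(v/R)^2\exp\bigl(-R^2n^{2/3}/(8v^2)\bigr).
$$

This applies under the assumption of [11] that the trace of the random covariance is sub-exponential, since $W_2(\mu^*,\nu)$ is then sub-Gaussian.

### 3.1. The case of commuting matrices

Let $\mu_0$ have a density and covariance $U\operatorname{diag}(\lambda_0)^2U^\top$, with $U$ orthogonal. The family considered in [7] is the following.

$(\mathcal F^C)$ *The laws of $AX+a$, where $X\sim\mu_0$, $a\in\mathbb R^d$, and $U^\top AU$ is diagonal and positive definite.*

A member $\mu$ with mean $\theta_\mu$ and covariance $U\operatorname{diag}(\lambda_\mu)^2U^\top$ has coordinates $y(\mu)=(\theta_\mu,\lambda_\mu)\in\mathbb R^{2d}$. In these coordinates $W_2$ is the Euclidean distance and barycenters are means [7, Section 3.1]. The map

$$
(v,t)\longmapsto\bigl[x\mapsto v+U\operatorname{diag}(t/\lambda_\mu)U^\top(x-\theta_\mu)\bigr]
$$

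is a linear isometry from $\mathbb R^{2d}$ into $H_\mu$, and it sends $y(\nu)-y(\mu)$ to $\xi_\mu(\nu)$. Hence

$$
T_n(\mu)=\sqrt n\,W_2(\mu_n,\mu),\qquad \mu\in\mathcal F^C .
$$

Moreover, $T_n^\flat$ does not depend on $\mu$. It is the bootstrap statistic of [7] with Gaussian weights, with the normalization $\sum_iw_i$ replaced by its mean $n$.

Put $\mathcal B(z)=\{\mu:\sqrt n\,W_2(\mu_n,\mu)\le z\}$. Since $\ell(\mu)\le\ell(\mu_n)+T_n(\mu)$ on $\mathcal F^C$, inequality (3.6) gives the following.

**Corollary 1.** *Let the observations belong to $\mathcal F^C$ and satisfy $(S_K)$. If $\varepsilon_n<1/2$, then*

$$
\mathcal B\Bigl(\frac{\mathfrak z^\flat-\varepsilon_n\ell(\mu_n)}{1+2\varepsilon_n}\Bigr)\cap\mathcal F^C
\ \subset\ \mathcal C\cap\mathcal F^C\ \subset\
\mathcal B\Bigl(\frac{\mathfrak z^\flat+\varepsilon_n\ell(\mu_n)}{1-2\varepsilon_n}\Bigr).
$$

Condition $(Sm_b^W)$ of [7] makes $W_2(\mu^*,\nu)$ bounded. Under the assumptions of that paper, the error $C/\sqrt n$ is therefore replaced by zero for $n\ge\max\{8,(2D/R)^3\}$, while the radius changes by a factor $1+o_P(1)$.

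In the bounded case of Theorem 3.1, our sets are symmetric in the observations and nested in $\alpha$ (Appendix A.2). The next proposition explains why they are also randomized, and why a tail term appears in (3.5). Its second part is the argument of Bahadur and Savage [3].

**Proposition 2.** *Let $\nu_i=\mathcal N(Y_i,1)$.*

*(i) Let the $Y_i$ be Bernoulli$(1/2)$. Every non-randomized family $(\mathcal C_\alpha)$ that is symmetric in the observations and decreasing in $\alpha$ satisfies*

$$
\sup_{1/4\le\alpha\le3/4}\bigl|\mathbb P(\mu^*\in\mathcal C_\alpha)-(1-\alpha)\bigr|\ge\frac1{60\sqrt n}.
$$

*(ii) Suppose that a possibly randomized set has exact coverage for every finitely supported law of $Y_1$. Then, under each such law, it contains any given $\mathcal N(y,1)$ with probability $1-\alpha$.*

## 4. Application to non-commuting and non-parametric families

The equation $\mathbb E\,\xi_\mu(\nu)=0$ can have solutions other than barycenters. To bound the size of $\mathcal C$ we therefore intersect it with a model $\mathcal M$ containing $\mu^*$. This does not change the coverage. Fix $0<c_1\le c_2$, put $L=\sqrt{c_2/c_1}$, and consider two models.

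$(\mathcal M_1)$ *The candidates are all measures with density between $c_1\rho$ and $c_2\rho$, where $\rho$ is a log-concave probability density. The observations are arbitrary. Let $\Omega$ be the interior of the support of $\rho$.*

$(\mathcal M_2)$ *The candidates are the Gaussian measures with covariance $c_1I\preceq Q\preceq c_2I$. The observations are non-degenerate Gaussian measures. Let $\Omega=\mathbb R^d$.*

Let $\kappa(\nu)\in[0,1]$ be a measurable function such that the Brenier potential from $\mu^*$ to $\nu$ is $\kappa(\nu)$-strongly convex on $\Omega$. For positive definite affine deformations $x\mapsto Ax+a$, one can take $\kappa=\min\{1,\lambda_{\min}(A)\}$. Write

$$
\bar\kappa=\frac1n\sum_i\kappa(\nu_i),\qquad
\Gamma=\frac{2L}{\bar\kappa},\qquad
\sigma_n^2=\frac1n\sum_iW_2^2(\mu^*,\nu_i),\qquad
c_\alpha=1+\sqrt{2\log(1/\alpha)}.
$$

**Theorem 4.1 (Size of the confidence set).** *Let $\mathcal M$ be either model and let $\mu^*\in\mathcal M$. If $(S_K)$ holds, $\varepsilon_n\le1/2$ and $\sqrt n\ge6c_\alpha\Gamma$, then*

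$$
\sup_{\mu\in\mathcal C\cap\mathcal M}W_2(\mu,\mu^*)
\le\frac{2\Gamma}{\sqrt n}\Bigl(2c_\alpha\sigma_n+T_n(\mu^*)+2\varepsilon_n\ell(\mu^*)\Bigr).
$$

*In particular, $\mathcal C\cap\mathcal M$ has diameter $O_P(n^{-1/2})$ whenever $\mathbb E\,W_2^4(\mu^*,\nu)<\infty$ and $\mathbb P(\kappa(\nu)>0)>0$.*

No upper bound on the Hessians of the potentials is required. In the Gaussian setting of [11], a linear change of the scores also recovers the Wasserstein ball.

**Theorem 4.2 (Non-commuting Gaussian measures).** *Let $\nu=\mathcal N(0,S)$, where $S$ is positive definite, non-constant, and $\mathbb E(\operatorname{tr}S)^2<\infty$. Let $\mathcal M$ consist of the centred members of $(\mathcal M_2)$, with $\mu^*\in\mathcal M$. Let $\mathfrak z$ be the $(1-\alpha)$-quantile of the limit law of $\sqrt n\,W_2(\mu_n,\mu^*)$.*

*For $n'=n-\lceil\sqrt n\rceil\ge8$, the data-driven set $\mathcal C'$ of Appendix B.3 satisfies (3.5) with $n'$ in place of $n$. For each $\delta>0$, with probability tending to one,*

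$$
\mathcal B\bigl((1-\delta)\mathfrak z\bigr)\cap\mathcal M\ \subset\ \mathcal C'\cap\mathcal M\ \subset\ \mathcal B\bigl((1+\delta)\mathfrak z\bigr).
$$

## 5. Algorithm

**Data:** the sample, a candidate $\mu$, the parameters $\alpha,R,\mu^\circ$, and the common uniform variable $V$.

**Result:** whether $\mu\in\mathcal C$.

1. Solve the $n$ transport problems from $\mu$ and form the Gram matrix of the scores.
2. For each order $\pi$, run (3.2)–(3.3) and record $M_n^\pi$.
3. Accept $\mu$ if $V\le\mathbb E_\pi M_n^\pi$.

Step 3 is equivalent to (3.4); see (A.2). The averages over weights and orders may be replaced by averages over finitely many draws independent of the data. The proof of Theorem 3.1(i) is unchanged, so simulation adds no coverage error. The size bounds are stated for the full averages.

## Appendix A. Validity of the procedure

### A.1. Conditions

$(S_K)$ *For a given $K\ge1$, the sample satisfies*

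$$
\frac1n\sum_iW_2^4(\mu^\circ,\nu_i)\le K^4R^4,
\qquad
\max_iW_2(\mu^\circ,\nu_i)\le\tfrac12Rn^{1/3}.
$$

If $W_2(\mu^\circ,\nu)\le R$ almost surely, then $(S_1)$ holds. If $W_2(\mu^\circ,\nu)$ has a finite fourth moment, then $(S_K)$ holds for some constant $K$ with probability tending to one. This follows from the law of large numbers and a union bound.

By the triangle inequality, $(S_K)$ implies for every candidate that

$$
\hat\sigma:=\Bigl(\frac1n\sum_i\|\xi_i\|^4\Bigr)^{1/4}\le K\ell,
\qquad
\max_i\|\xi_i\|\le b. \tag{A.1}
$$

### A.2. Proof of Theorem 3.1(i)

We first collect the properties of logistic smoothing. Dividing all lengths by $h$ reduces them to the case $h=1$. The symbol $\nabla$ refers to the variable $s$.

**Lemma 1.** *Let $h=1$, let $\Xi$ be any random vector, and put $F(s,z)=\mathbb E\,G(z-N(s+\Xi))$ and $p=\partial_zF>0$.*

*(a) We have $\|\nabla F\|\le p\le F(1-F)$, $\|\nabla p\|\le p$ and $|\partial_zp|\le p$. Consequently,*

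$$
p(s',z')\le p(s,z)\,e^{\|s'-s\|+|z'-z|}.
$$

*(b) We have $\nabla^2F=p\,(\beta I+B)$ with $|\beta|\le1$ and $\|B\|_{\rm HS}\le2$. Also $\|\nabla^3F\|\le Cp$, where $C$ is absolute.*

*(c) If $\zeta$ is a random vector and $c=\log\mathbb E\,e^{\|\zeta\|}<\infty$, then*

$$
F(s,z-c)\le\mathbb E\,F(s+\zeta,z)\le F(s,z+c).
$$

*Proof.* We have $G'=G(1-G)$, $|G''|\le G'$ and $|G'''|\le G'$. Further, $N\ge1$, $\|\nabla N\|\le1$, $\nabla^2N=(I-\nabla N\otimes\nabla N)/N$ and $\|\nabla^3N\|\le C$. Differentiation under the expectation gives (a), with Jensen's inequality for $p\le F(1-F)$. It also gives (b), because

$$
\nabla^2G(z-N)=-\frac{G'}N\,I+\Bigl(G''+\frac{G'}N\Bigr)\nabla N\otimes\nabla N .
$$

For (c), use $G(z-N(y+\zeta))\le G(z-N(y)+\|\zeta\|)$. The function $\omega\mapsto G(t+\log\omega)$ is concave, so Jensen's inequality gives the upper bound. The lower bound follows in the same way from $1-G(t)=G(-t)$. ∎

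By Lemma 1(a), $h\|g_k\|\le M_{k-1}(1-M_{k-1})$. Hence

$$
|M_k-M_{k-1}|\le\tfrac12M_{k-1}(1-M_{k-1}),
$$

and the recursion stays in $(0,1)$. Also $\|g_k\|\le1/(4h)$.

Take $\mu=\mu^*$. The vector $g_k$ depends only on $\nu_1,\dots,\nu_{k-1}$. By Proposition 1, $\langle g_k,x_k\rangle$ has conditional mean zero given these observations. Let $\tau$ be the supremum in (3.5). Since $|y-\operatorname{clip}(y,a)|=(|y|-a)_+$,

$$
\bigl|\mathbb E(M_k-M_{k-1}\mid\nu_1,\dots,\nu_{k-1})\bigr|
\le\frac{\|g_k\|}{\sqrt n}\,\tau\le\frac{\tau}{8b}.
$$

Thus $|\mathbb EM_n-(1-\alpha)|\le n\tau/(8b)$, and the same holds in every order $\pi$.

At $k=n$ the bootstrap vector disappears from (3.1), so $M_n^\pi=G((\tilde z^\pi-T_n)/h)$. By (3.4) and monotonicity,

$$
\mu\in\mathcal C\iff V\le\mathbb E_\pi M_n^\pi . \tag{A.2}
$$

Therefore $\mathbb P(\mu^*\in\mathcal C)=\mathbb EM_n$, which proves (3.5). If $W_2(\nu,\mu^\circ)\le R$, then $\|\xi_{\mu^*}(\nu)\|\le\ell(\mu^*)\le b$, so $\tau=0$. ∎

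When all $\|\xi_k\|\le b$, Lemma 1(a) also gives $dM_k/dM_{k-1}\ge1-\|x_k\|/h\ge1/2$. The sets are then nested in $\alpha$.

### A.3. Proof of Theorem 3.1(ii)

Fix the sample and a candidate. All vectors lie in the finite-dimensional span of the scores. Rescale so that $h=1$. Then (A.1) becomes

$$
\hat\sigma\le Kn^{1/6},\qquad\|x_k\|\le\tfrac12. \tag{A.3}
$$

Constants below depend only on $\alpha$ and $K$. Write $\Sigma_j=j^{-1}\sum_{i\le j}\xi_i\otimes\xi_i$.

**Step 1: one update of the critical value.** Fix $k>m$ and abbreviate

$$
F=u_k,\qquad(s,z)=(s_{k-1},z_{k-1}),\qquad x=x_k,\qquad\Delta=z_k-z_{k-1}.
$$

Let $\zeta\sim\mathcal N(0,\Sigma_m/n)$, so that $u_{k-1}(\cdot,\cdot)=\mathbb E_\zeta F(\cdot+\zeta,\cdot)$. Put $\varsigma^2=\operatorname{tr}\Sigma_m/n\le1/4$ and $r=r_k=\|x\|+\varsigma\le1$. Gaussian concentration gives

$$
\mathbb E\|\zeta\|^je^{\|\zeta\|}\le C\varsigma^j,\qquad j=0,1,2,3. \tag{A.4}
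$$

We first bound $\Delta$ crudely. By Lemma 1(a), moving $z$ by $\log2$ in either direction changes $u_{k-1}(s,z)$ by at least $\frac12\partial_zu_{k-1}(s,z)$. This is at least $|M_k-M_{k-1}|$. Hence

$$
u_{k-1}(s,z-\log2)\le M_k\le u_{k-1}(s,z+\log2).
$$

Apply Lemma 1(c) to $\zeta$ and then to the deterministic shift $x$. This yields $F(s+x,z-C)\le M_k\le F(s+x,z+C)$, that is, $|\Delta|\le C$.

Clipping is inactive, so

$$
M_k=\mathbb E_\zeta\bigl[F(s+\zeta,z)+\langle\nabla F(s+\zeta,z),x\rangle\bigr].
$$

Expand at $(s,z)$, using Lemma 1(a), (b), inequality (A.4) and $\mathbb E\zeta=0$. With $F$, $p$ and the derivatives evaluated at $(s,z)$,

$$
\begin{aligned}
M_k&=F+\langle\nabla F,x\rangle+\tfrac1{2n}\langle\nabla^2F,\Sigma_m\rangle+O(pr^3),\\
F(s+x,z)&=F+\langle\nabla F,x\rangle+\tfrac1{2n}\langle\nabla^2F,\xi_k\otimes\xi_k\rangle+O(pr^3).
\end{aligned}
$$

Subtract, and recall that $M_k=F(s+x,z+\Delta)$. With $\beta_k,B_k$ from Lemma 1(b),

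$$
\int_0^\Delta\frac{p(s+x,z+t)}{p(s,z)}\,dt
=\frac1{2n}\bigl\langle\beta_kI+B_k,\ \Sigma_m-\xi_k\otimes\xi_k\bigr\rangle+O(r^3).
$$

The right side is $O(r^2)$. Since $|\Delta|\le C$, the integrand is bounded below by a positive constant. Thus $\Delta=O(r^2)$, and the integrand is in fact $1+O(r)$. We conclude that

$$
z_k-z_{k-1}=\frac1{2n}\bigl\langle\beta_kI+B_k,\ \Sigma_m-\xi_k\otimes\xi_k\bigr\rangle+O(r_k^3). \tag{A.5}
$$

The pair $\Theta_k=(\beta_k,B_k)$ depends only on $\xi_1,\dots,\xi_{k-1}$.

**Step 2: summation in random order.** Now read the fixed scores in a uniformly random order, and suppress $\pi$ from the indices. Let $\iota(\Sigma)=(\operatorname{tr}\Sigma,\Sigma)$, viewed in the orthogonal sum of $\mathbb R$ and the Hilbert–Schmidt operators. Put $Y_i=\iota(\xi_i\otimes\xi_i)$. Then $\|Y_i\|^2=2\|\xi_i\|^4$ and $\|\Theta_k\|\le\sqrt5$.

Let $\bar Y_I$ be the average over a set $I$ of positions, and let $\bar Y$ be the full average. The variance formula for sampling without replacement gives

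$$
\mathbb E_\pi\|\bar Y_I-\bar Y\|^2\le2\hat\sigma^4/|I|. \tag{A.6}
$$

The inner product in (A.5) equals

$$
\langle\Theta_k,\bar Y_{[1,m]}-\bar Y\rangle
+\langle\Theta_k,\bar Y-\bar Y_{[k,n]}\rangle
+\langle\Theta_k,\bar Y_{[k,n]}-Y_k\rangle .
$$

We bound the first two terms by (A.6). Given the first $k-1$ positions, the conditional mean of $Y_k$ is $\bar Y_{[k,n]}$. The third terms are therefore martingale differences, with second moments at most $10\hat\sigma^4$. Jensen's inequality also gives $\mathbb E_\pi r_k^3\le C\hat\sigma^3n^{-3/2}$. Summing over $k$,

$$
\mathbb E_\pi|z_n-z_m|
\le\frac{C\hat\sigma^2}n\Bigl(\frac n{\sqrt m}+\sum_{j=1}^nj^{-1/2}+\sqrt n\Bigr)+\frac{C\hat\sigma^3}{\sqrt n}
\le C. \tag{A.7}
$$

The last inequality uses (A.3) and $m\ge n^{2/3}$.

**Step 3: Gaussian comparison for the starting value.** Let $\Lambda$ have distribution function $G$, and let $Z_\Sigma\sim\mathcal N(0,\Sigma)$ be independent of it. Denote by $q(\Sigma)$ the $(1-\alpha)$-quantile of $N(Z_\Sigma)+\Lambda$.

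Along $\Sigma(t)=(1-t)\Sigma+t\Sigma'$, Gaussian interpolation gives

$$
\partial_t\,\mathbb Ef(Z_{\Sigma(t)})=\tfrac12\bigl\langle\mathbb E\nabla^2f(Z_{\Sigma(t)}),\Sigma'-\Sigma\bigr\rangle .
$$

Take $f=G(z-N(\cdot))$. Implicit differentiation and Lemma 1(b) show that $\frac d{dt}q(\Sigma(t))=-\frac12\langle\beta I+B,\Sigma'-\Sigma\rangle$. Hence

$$
|q(\Sigma)-q(\Sigma')|\le2\|\iota(\Sigma)-\iota(\Sigma')\|.
$$

Since $N$ is 1-Lipschitz, $|z_m-q((1-m/n)\Sigma_m)|\le\|s_m\|$. Sampling without replacement gives $\mathbb E_\pi\|s_m\|\le(m/n)T_n+\hat\sigma\sqrt{m/n}$. Together with (A.6), this yields

$$
\mathbb E_\pi|z_m-q(\Sigma_n)|
\le\frac mnT_n+\hat\sigma\sqrt{\frac mn}+C\hat\sigma^2\Bigl(\frac1{\sqrt m}+\frac mn\Bigr)
\le C(1+n^{-1/3}T_n). \tag{A.8}
$$

**Step 4: removal of the smoothing.** Write $T_n^\flat=\|Z^\flat\|$, where $Z^\flat$ is the centred bootstrap sum. We may take $Z_{\Sigma_n}=Z^\flat+\eta\bar\xi$, with $\eta$ an independent standard normal variable. Then

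$$
|N(Z_{\Sigma_n})+\Lambda-T_n^\flat|\le1+|\Lambda|+|\eta|\,\|\bar\xi\|.
$$

Outside an event of probability $\epsilon=\min(\alpha,1-\alpha)/n$, this is at most $\delta=C(1+\|\bar\xi\|)\log n$. If $\mathfrak q$ is the quantile function of $T_n^\flat$, it follows that

$$
\mathfrak q(1-\alpha-\epsilon)-\delta\le q(\Sigma_n)\le\mathfrak q(1-\alpha+\epsilon)+\delta .
$$

The variable $T_n^\flat$ is a $\hat\sigma$-Lipschitz function of a standard Gaussian vector. The Gaussian isoperimetric inequality [5] therefore gives

$$
\mathfrak q(t')-\mathfrak q(t)\le\hat\sigma\bigl(\Phi^{-1}(t')-\Phi^{-1}(t)\bigr),\qquad 0<t<t'<1,
$$

where $\Phi$ is the standard normal distribution function. So $\mathfrak q(1-\alpha\pm\epsilon)$ is within $C\hat\sigma/n\le C$ of $\mathfrak z^\flat$. As $\|\bar\xi\|=T_n/\sqrt n$,

$$
|q(\Sigma_n)-\mathfrak z^\flat|\le C(\log n+n^{-1/3}T_n). \tag{A.9}
$$

**Step 5: conclusion.** Combine (A.7)–(A.9) with $|\tilde z-z_n|\le1$. Averaging over $\pi$ and an independent $\Lambda$,

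$$
\mathbb E_{\pi,\Lambda}|\tilde z^\pi-\Lambda-\mathfrak z^\flat|\le C(\log n+n^{-1/3}T_n).
$$

By (3.4), the variable $\tilde z^\pi-\Lambda$ lies above $\mathfrak z^\sharp$ with probability $V$ and below it with probability $1-V$. Apply Markov's inequality and restore the scale $h$:

$$
|\mathfrak z^\sharp-\mathfrak z^\flat|\le\frac{C(h\log n+n^{-1/3}T_n)}{\min(V,1-V)}.
$$

This implies (3.6). The argument used only (A.1), so it applies to all candidates on the same sample. ∎

## Appendix B. Size of the confidence sets

### B.1. Scores control the distance

The next lemma adapts the variance inequality and the integration along geodesics used by Chewi, Maunu, Rigollet and Stromme [6].

**Lemma 2.** *In either model, if $\bar\kappa>0$, then for all $\mu\in\mathcal M$,*

$$
\sqrt n\,W_2(\mu,\mu^*)\le\Gamma\bigl(T_n(\mu)+T_n(\mu^*)\bigr).
$$

*Proof.* Let $\mu',\mu''\in\mathcal M$. Suppose that the Brenier potential $\varphi$ from $\mu'$ to $\nu$ is $\kappa$-strongly convex on $\Omega$, and put $f=|\cdot|^2-2\varphi$. This function is locally Lipschitz on $\Omega$. It is integrable under both measures: in $(\mathcal M_1)$ their densities are comparable, and in $(\mathcal M_2)$ it is quadratic.

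Take an optimal pair $(X'',Y)$ for $(\mu'',\nu)$. Glue to it $X'\sim\mu'$ with $Y=\nabla\varphi(X')$. Strong convexity gives

$$
|X''-Y|^2-|X'-Y|^2\ge f(X'')-f(X')+\kappa|X''-X'|^2 .
$$

Taking expectations,

$$
W_2^2(\mu'',\nu)-W_2^2(\mu',\nu)\ge\int f\,d(\mu''-\mu')+\kappa W_2^2(\mu',\mu'').
$$

Apply this to each $\nu_i$ twice, with $(\mu',\mu'',\kappa)=(\mu^*,\mu,\kappa(\nu_i))$ and with $(\mu,\mu^*,0)$. Add the inequalities and average over $i$. With $W=W_2(\mu,\mu^*)$,

$$
\bar\kappa W^2\le\int(\bar f_\mu-\bar f_{\mu^*})\,d(\mu-\mu^*). \tag{B.1}
$$

Here $\bar f_{\mu'}$ is the average of the functions $f$ based at $\mu'$. It satisfies $\|\nabla\bar f_{\mu'}\|_{L^2(\mu')}=2T_n(\mu')/\sqrt n$.

Let $\mu^{(t)}$ be the geodesic from $\mu^*$ to $\mu$. We claim that, for $\mu'\in\{\mu,\mu^*\}$,

$$
\|\nabla\bar f_{\mu'}\|_{L^2(\mu^{(t)})}\le L\|\nabla\bar f_{\mu'}\|_{L^2(\mu')}. \tag{B.2}
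$$

Consider $(\mathcal M_1)$ first, and identify measures with their densities. Let $\Psi$ be the optimal map from $\mu^*$ to $\mu$, and put $\Psi_t=(1-t)\mathrm{id}+t\Psi$. By [13], $\mu^{(t)}$ has a density, and $\mu^*(x)=\mu^{(t)}(\Psi_tx)\det D\Psi_t(x)$ almost everywhere on $\Omega$. Concavity of $\log\det$ and of $\log\rho$ gives

$$
\frac{\mu^{(t)}}\rho(\Psi_tx)\le\Bigl(\frac{\mu^*}\rho(x)\Bigr)^{1-t}\Bigl(\frac\mu\rho(\Psi x)\Bigr)^t\le c_2 .
$$

Thus $\mu^{(t)}\le L^2\mu'$, which proves (B.2).

In $(\mathcal M_2)$, suppose first that all measures are centred. Then $\nabla\bar f_{\mu'}$ is linear. The covariance of $\mu^{(t)}$ is at most $c_2I$ and that of $\mu'$ is at least $c_1I$, so (B.2) holds again.

Integration along the geodesic and the Cauchy–Schwarz inequality now give

$$
\Bigl|\int\bar f_{\mu'}\,d(\mu-\mu^*)\Bigr|\le2LW\,T_n(\mu')/\sqrt n .
$$

Inserting this in (B.1) proves the lemma in these two cases.

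For general Gaussian means, both $W^2$ and $T_n^2$ split into a mean part and a centred part. The mean part satisfies the asserted inequality with constant $1\le\Gamma$, by the triangle inequality through the sample mean. Minkowski's inequality in $\mathbb R^2$ combines the two parts. ∎

### B.2. Proof of Theorem 4.1

Let $\mu\in\mathcal C\cap\mathcal M$ and $W=W_2(\mu,\mu^*)$. Gaussian concentration gives

$$
\mathfrak z^\flat(\mu)\le c_\alpha\Bigl(\frac1n\sum_i\|\xi_i\|^2\Bigr)^{1/2}\le c_\alpha(\sigma_n+W).
$$

Use (3.6), $\varepsilon_n\le1/2$ and $\ell(\mu)\le\ell(\mu^*)+W$ to obtain

$$
T_n(\mu)\le2c_\alpha\sigma_n+2\varepsilon_n\ell(\mu^*)+3c_\alpha W.
$$

Insert this in Lemma 2. The term $3c_\alpha\Gamma W$ is at most $\sqrt n\,W/2$ and can be moved to the left side. This proves the bound.

For the last assertion, $\bar\kappa\to\mathbb E\kappa(\nu)>0$ and $\varepsilon_n\to0$ in probability. Proposition 1 gives $\mathbb E\,T_n^2(\mu^*)\le\mathbb E\,\sigma_n^2=\mathbb E\,W_2^2(\mu^*,\nu)$. ∎

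### B.3. Proof of Theorem 4.2

The optimal map from $\mathcal N(0,Q)$ to $\mathcal N(0,S)$ is

$$
A_Q^S=Q^{-1/2}(Q^{1/2}SQ^{1/2})^{1/2}Q^{-1/2}.
$$

The score is $A_Q^S-I$, and the norm on symmetric matrices is $\|B\|_Q^2=\operatorname{tr}(BQB)$. We use the following facts from [10].

- The differential $dA_Q^S$ with respect to $Q$ is negative definite.
- Its norm is at most $C\|S\|^{1/2}$, locally uniformly in $Q$.
- The covariance $Q_n$ of $\mu_n$ solves $n^{-1}\sum_iA_{Q_n}^{S_i}=I$ and converges to the covariance $Q^*$ of $\mu^*$.

Put $\mathbf F=\mathbb E\,dA_{Q^*}^S$ and $\mathbf J=dA_{Q^*}^{Q^*}\mathbf F^{-1}$. Let $\hat{\mathbf J}$ be the plug-in estimate computed from the first $\lceil\sqrt n\rceil$ observations and their barycenter. It is invertible, and it is consistent by the uniform law of large numbers.

Define $\mathcal C'$ by running the procedure on the other $n'$ observations, with scores

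$$
\hat{\mathbf J}(A_Q^{S_i}-I)\big/\bigl(L\|\hat{\mathbf J}\|\bigr),
$$

where the operator norm refers to the Frobenius norm. For every candidate in $\mathcal M$, this transformation is a contraction in $\|\cdot\|_Q$. It preserves the zero mean and (A.1), and does not increase the supremum in (3.5). Both parts of Theorem 3.1 therefore hold for the transformed scores, conditionally on $\hat{\mathbf J}$.

The bootstrap quantile is $O_P(1)$ uniformly on $\mathcal M$, and the condition number of $\hat{\mathbf J}$ is $O_P(1)$. By (3.6) and Lemma 2, all members of $\mathcal C'\cap\mathcal M$ lie within $O_P(n^{-1/2})$ of $\mu^*$.

Let $Q_n'$ be the covariance of the barycenter $\mu_n'$ of the last $n'$ observations. Uniformly in shrinking neighbourhoods of $Q^*$, Taylor's formula and the uniform law of large numbers give

$$
\frac1{n'}\sum_i(A_Q^{S_i}-I)=(\mathbf F+o_P(1))(Q-Q_n'), \tag{B.3}
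$$

$$
W_2\bigl(\mathcal N(0,Q),\mu_n'\bigr)=\|A_Q^{Q_n'}-I\|_Q=(1+o_P(1))\,\|dA_{Q^*}^{Q^*}(Q-Q_n')\|_{Q^*}.
$$

After multiplication by $L\|\hat{\mathbf J}\|$, the transformed statistic is thus $(1+o_P(1))\sqrt n\,W_2(\mu_n',\mu)$.

Take $Q=Q^*$ in (B.3) and in its full-sample analogue. This gives $Q_n'-Q_n=o_P(n^{-1/2})$. It also shows that $\sqrt n\,W_2(\mu_n,\mu^*)$ converges in law to $\|\mathbf JZ^*\|_{Q^*}$, where $Z^*$ is centred Gaussian with the covariance of $A_{Q^*}^S$. That covariance is non-zero, so the limit distribution function is continuous and strictly increasing on $[0,\infty)$.

The empirical covariance of the scores converges to that of $Z^*$, uniformly in shrinking neighbourhoods. The bootstrap quantile, multiplied by $L\|\hat{\mathbf J}\|$, therefore converges uniformly to $\mathfrak z>0$ there. Both inclusions now follow from (3.6). ∎

## Appendix C. Auxiliary results

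**Proof of Proposition 1.** Let $v=\mathbb E\,\xi_{\mu^*}(\nu)$ and $\mu'=(\mathrm{id}+v)_\#\mu^*$. Moving the first coordinate of $\gamma_{\mu^*,\nu}$ by $v$ gives

$$
W_2^2(\mu',\nu)\le W_2^2(\mu^*,\nu)-2\langle\xi_{\mu^*}(\nu),v\rangle+\|v\|^2 .
$$

Hence $\mathbb E\,W_2^2(\mu',\nu)\le\mathbb E\,W_2^2(\mu^*,\nu)-\|v\|^2$. Minimality forces $v=0$. ∎

**Proof of Proposition 2.** (i) Let $J=\sum_iY_i$. By symmetry, the coverage event has the form $\{J\in E_\alpha\}$, where the sets $E_\alpha$ decrease in $\alpha$. Call the supremum in the statement $\epsilon$. We may assume $\epsilon\le1/8$.

Then $\mathbb P(J\in E_{1/4}\setminus E_{3/4})\ge1/4$, while Chebyshev's inequality gives $\mathbb P(|J-n/2|>2\sqrt n)\le1/16$. The central range contains at most $5\sqrt n$ integers. Some $j\in E_{1/4}\setminus E_{3/4}$ therefore has probability at least $3/(80\sqrt n)$.

There are arbitrarily close levels $\alpha'<\alpha''$ in $[1/4,3/4]$ with $j\in E_{\alpha'}\setminus E_{\alpha''}$. For these levels, $\mathbb P(J=j)\le2\epsilon+\alpha''-\alpha'$. Hence $\epsilon\ge3/(160\sqrt n)\ge1/(60\sqrt n)$.

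(ii) Mix the given law with an atom of mass $\delta$, placed so that the mean becomes $y$. Under the new law, $\mathcal N(y,1)$ is the barycenter and is covered with probability $1-\alpha$. The two sample laws differ by at most $n\delta$ in total variation. Let $\delta\to0$. ∎

## References

[1] M. Agueh and G. Carlier. Barycenters in the Wasserstein space. *SIAM J. Math. Anal.* 43 (2011).

[2] S. Arlot, G. Blanchard and E. Roquain. Some nonasymptotic results on resampling in high dimension, I: Confidence regions. *Ann. Statist.* 38 (2010).

[3] R. R. Bahadur and L. J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27 (1956).

[4] R. Bhattacharya and V. Patrangenaru. Large sample theory of intrinsic and extrinsic sample means on manifolds, II. *Ann. Statist.* 33 (2005).

[5] C. Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30 (1975).

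[6] S. Chewi, T. Maunu, P. Rigollet and A. J. Stromme. Gradient descent algorithms for Bures–Wasserstein barycenters. *COLT* (2020).

[7] J. Ebert, V. Spokoiny and A. Suvorikova. Construction of non-asymptotic confidence sets in 2-Wasserstein space. arXiv:1703.03658.

[8] W. Hoeffding. Some incomplete and boundedly complete families of distributions. *Ann. Statist.* 5 (1977).

[9] N. W. Koning and S. van Meer. Sequentializing a test: anytime validity is free. Preprint (2025).

[10] A. Kroshnin, V. Spokoiny and A. Suvorikova. Statistical inference for Bures–Wasserstein barycenters. *Ann. Appl. Probab.* 31 (2021).

[11] A. Kroshnin, V. Spokoiny and A. Suvorikova. Multiplier bootstrap for Bures–Wasserstein barycenters. arXiv:2111.12612.

[12] T. Le Gouic, Q. Paris, P. Rigollet and A. J. Stromme. Fast convergence of empirical barycenters in Alexandrov spaces and the Wasserstein space. *J. Eur. Math. Soc.* 25 (2023).

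[13] R. J. McCann. A convexity principle for interacting gases. *Adv. Math.* 128 (1997).

[14] R. Miyazaki. Inference for Fréchet mean sets. arXiv:2610.18646.

[15] A. Naumov, S. Samsonov, V. Spokoiny and V. Ulyanov. Effective-dimension bounds in the central limit theorem for Euclidean balls. arXiv:2610.12722.

[16] J. P. Romano and M. Wolf. Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.* 28 (2000).

[17] G. Shafer and V. Vovk. *Probability and Finance: It's Only a Game!* Wiley (2001).

[18] V. Spokoiny and M. Zhilova. Bootstrap confidence sets under model misspecification. *Ann. Statist.* 43 (2015).

[19] W. L. Stevens. Fiducial limits of the parameter of a discontinuous distribution. *Biometrika* 37 (1950).

[20] C. Villani. *Optimal Transport: Old and New.* Springer (2009).

[21] V. Voráček and F. Orabona. STaR-Bets: sequential target-recalculating bets for tighter confidence intervals. Preprint (2025).

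[22] I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *J. R. Stat. Soc. B* 86 (2024).

[23] Y. Zemel and V. M. Panaretos. Fréchet means and Procrustes analysis in Wasserstein space. *Bernoulli* 25 (2019).

[24] R. Zinovev. Confidence regions for a mean from sign-flipped residuals. arXiv:2611.40514.
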